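\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wedged Lines and the Safety of Local Minimizers\\ in Variational Obstacle Avoidance Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when local minimizers in variational obstacle avoidance are collision-free at high gain. We consider all local minimizers if the final time is free and penalized, and those below an explicit action level if it is fixed. For well-separated point-obstacles in general position in $\R^n$, steep truncated Gaussian potentials make these minimizers collision-free if and only if no straight line is wedged between the obstacles. They always succeed for at most $2n-2$ such obstacles. For an open set of arrangements of $2n-1$, every sum of non-increasing radial potentials with the prescribed sensing radius fails. The failures come from wells of the X-ray transform of the potential, and a suitable confining wall removes them.
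\end{abstract}

\section{Introduction}

A common way of steering a robot or a rigid body between two states is to minimize the total squared covariant acceleration. The critical curves are the Riemannian cubics of \cite{noakes}, whose second variation was studied in \cite{camarinha}. Obstacles are taken into account by adding to the Lagrangian an artificial potential $V$, multiplied by a large gain $\lambda$; see for instance \cite{bloch}.

Two kinds of guarantee are available for the resulting problem. The first concerns safety. It was shown in \cite{gc21,gc22} that \emph{global} minimizers avoid collisions when the potential is high enough, and \cite{g26} obtains such results for minimizing geodesics of penalty metrics. The proofs compare the minimizer with a safe reference trajectory. The second concerns \emph{local} optimality. Biconjugate points for the problem were introduced in \cite{g22}, and \cite{gc23} reduced their detection on Lie groups to the vanishing of a determinant. Local optimality is what one can verify for a computed trajectory, but comparison with a reference trajectory says nothing about a local minimizer, and local minima are a familiar difficulty for planners such as that of \cite{chomp}. For gradient feedback, \cite{kr} showed that a single steepness parameter removes all spurious minima among any number of disjoint balls. It is natural to ask whether $V$ can likewise be chosen so that the second-order test for optimality certifies safety.

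In this paper, we answer this question for point-obstacles in $\R^n$, $n\ge2$, that are at least three sensing radii apart. The gain is taken large. If the final time $T$ is free and penalized, we consider all local minimizers. If it is fixed, we consider those of action at most $\lambda T/60$, a level below which any given smooth initial guess can be brought by reparametrization. We prove that steep truncated Gaussian potentials make all these minimizers collision-free unless some straight line is \emph{wedged}, that is, held in equilibrium by at least $2n-1$ obstacles which it penetrates equally. The converse holds for almost every arrangement. In particular, $2n-2$ obstacles can always be handled. This number is sharp: for an open set of arrangements of $2n-1$ obstacles (three in the plane, five in space), every sum of non-increasing radial potentials with the prescribed sensing radius has colliding local minimizers. These results form Theorem \ref{thm:main}.

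The cause of failure is inertia. A trajectory can move far away, take a run-up, and cross the obstacles so fast that it cannot afford to bend. It then feels only the integral of $V$ along a line, and every well of this X-ray transform with positive minimum holds a local minimizer (Theorem \ref{thm:xray}). The harder task is to show that nothing else goes wrong. This rests on a compactness theorem, valid on any Riemannian manifold, for steep potentials whose critical points in the obstacle are nondegenerate of index at least two (Theorem \ref{thm:compact}). The same theorem shows that a suitable confining wall restores safety for any number of obstacles, and it gives a guarantee for trajectories of bounded length on compact Lie groups. The steepness that we need is not explicit, and we claim nothing about fixed-time local minimizers of arbitrarily large action.

Two ideas have precedents elsewhere. Excluding collisions by rescaling and a Morse index bound is a known method for singular Hamiltonian systems \citep{tanaka}. The number $2n-1$ also occurs in geometric transversal theory, where balls pin a line that is required to meet them \citep{cgh}.

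\section{Background on modified Riemannian cubics}

Let $Q$ be a connected Riemannian manifold of dimension $n\ge2$, with Levi-Civita connection $\nabla$ and curvature $R$. For a curve $q:[0,T]\to Q$ we write $v=\dot q$ and $a=D_tv$. Let $\Omega$ be the space of $H^2$ curves with prescribed positions and velocities at both ends. Given a smooth potential $V\ge0$ and a gain $\lambda>0$, the action is
\[
J_\lambda[q]=\int_0^T\Big(\frac12\|a\|^2+\lambda V(q)\Big)dt .
\]
Its critical points are the \emph{modified Riemannian cubics}, the smooth solutions of
\begin{equation}\label{eq:EL}
D_t^2a+R(a,v)v=-\lambda\grad V .
\end{equation}
Pairing \eqref{eq:EL} with a field $Y$ that vanishes near the ends gives
\begin{equation}\label{eq:first}
-\lambda\int dV(Y)\,dt=\int\ip{D_t^2Y+R(Y,v)v}{a}\,dt .
\end{equation}
Pairing it with $v$ shows that the \emph{energy} $E=\frac12\|a\|^2-\ip{D_ta}{v}-\lambda V$ is constant. Hence
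\begin{equation}\label{eq:virial}
\frac{d^2}{dt^2}\frac{\|v\|^2}{2}=\frac{d}{dt}\ip{a}{v}=\frac32\|a\|^2-\lambda V-E .
\end{equation}
For $r>0$, the curve $t\mapsto q(t_0+rt)$ is a modified cubic with gain $r^4\lambda$ and energy $r^4E$, and its action is $r^3$ times that of $q$.

The \emph{index form} $I$ of a modified cubic is the second differential of $J_\lambda$. We call the cubic \emph{stable} if $I(Y,Y)\ge0$ for all $Y\in T_q\Omega$. Stability is preserved by rescaling and by restriction to subintervals. Every \emph{$\Omega$-local minimizer}, meaning a minimizer in some $C^1$ neighborhood within $\Omega$, is stable.

A time $t$ is \emph{biconjugate} to $0$ if the index form on $[0,t]$ has a non-trivial kernel. A cubic with no such time in $(0,T)$ is also stable, because the lowest eigenvalue of the index form on $[0,t]$ is continuous in $t$ and positive for small $t$. In particular, a cubic that passes the determinant test of \cite{gc23} is stable.

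\subsection{Safe potentials}

Fix a closed obstacle $\Ob\subset Q$ and a non-empty compact set $K$ of allowed end points, disjoint from $\Ob$ and from the support of $V$.

\begin{definition}
A modified cubic with gain $\lambda$ is \emph{moderate} if its ends lie in $K$, its speed at both ends is at most $\lambda^{1/4}$, and $E\le\lambda$. The potential $V$ is \emph{safe} if, for all $\lambda$ and $T$, every stable moderate cubic avoids $\Ob$.
\end{definition}

By rescaling, it suffices to check safety for $\lambda=1$. Besides the problem with fixed $T$, we consider the \emph{free-time problem} of minimizing $J_\lambda+cT$ over both $q$ and $T$, where $c>0$ is given. Here nearby curves are those with nearby $T$ that are $C^1$-close after rescaling to $[0,1]$.

\begin{proposition}\label{prop:safe}
Let $V$ be safe. Fix end positions in $K$, end velocities, and $T$ or $c$. For all sufficiently large $\lambda$:
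\begin{enumerate}
\item[(i)] every stable cubic in $\Omega$ with $J_\lambda\le\lambda T/60$ avoids $\Ob$;
\item[(ii)] every local minimizer of the free-time problem avoids $\Ob$.
\end{enumerate}
Moreover, every smooth $\gamma\in\Omega$ has reparametrizations in $\Omega$ with $J_\lambda=O(\lambda^{3/4})$.
\end{proposition}

\begin{proof}
Multiply \eqref{eq:virial} by $t(T-t)$ and integrate by parts twice. Discarding terms of favorable sign,
\[
\frac{ET^3}{6}\le\frac{3T^2}{8}\int_0^T\|a\|^2dt+\int_0^T\|v\|^2dt .
\]
Since $\|v\|^2\le2\|v(0)\|^2+4TJ_\lambda$, we get $E\le30J_\lambda/T+12\|v(0)\|^2/T^2$. This proves (i).

A free-time local minimizer is a stable cubic. Change its time element to $(1+s\phi)\,dt$, where $\phi$ has compact support in $(0,T)$ and integral $1$. By \eqref{eq:virial}, the derivative of the cost at $s=0$ is
\[
\int\Big(\big(-\tfrac32\|a\|^2+\lambda V+c\big)\phi-\ip{a}{v}\dot\phi\Big)dt=c-E .
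\]
Thus $E=c$, which proves (ii).

Finally, choose $\delta>0$ such that $V$ vanishes along $\gamma$ on $[0,\delta]$ and $[T-\delta,T]$. Come to rest at $\gamma(\delta)$ at time $T/3$, move along $\gamma$ to rest at $\gamma(T-\delta)$ in time $\lambda^{-1/4}$, wait until time $2T/3$, and then finish. The middle motion costs $O(\lambda^{3/4})$ and the remainder costs $O(1)$.
\end{proof}

Thus, for a safe potential and large gain, a descent method started from such a reparametrization cannot end at a colliding local minimizer.

\section{Second-order conditions for steep potentials}\label{sec:steep}

Fix a smooth non-decreasing function $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[\frac12,\infty)$. Let $h:Q\to\R$ be smooth, with $\Ob=\{h\ge1\}$ and $K\subset\{h<0\}$. For a smooth non-decreasing $\psi$ with $\psi(0)=0$, and for $k>0$, set
\[
V_\psi=\chi(h)e^{\psi(h)},\qquad V_k=\chi(h)e^{kh}.
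\]
The next theorem says that a stable cubic can reach the obstacle only if it is somewhere very fast and almost geodesic. The alternative in hypothesis (i) will let us apply it to pieces of trajectories.

\begin{theorem}\label{thm:compact}
Suppose that all critical points of $h$ in $\Ob$ are nondegenerate and have index at least two. Let $q_j$ be stable cubics for $V_{\psi_j}$, with gain $1$ and $E\le1$, contained in a fixed compact set and satisfying $\max h(q_j)\to m\ge1$. Assume that:
\begin{enumerate}
\item[(i)] their ends lie in a fixed compact subset of $\{h<0\}$, and at each end $\|v\|\le1$ or $\|a\|\le7$;
\item[(ii)] for some $\eta\in(0,\frac12)$, the minimum $k_j$ of $\psi_j'$ on $[m-\eta,m+\eta]$ tends to infinity, and $\psi_j'$ is constant on this interval if $m$ is a critical value of $h$.
\end{enumerate}
Then, along a subsequence, there are $t_j$ and $r_j\to0$ with the following properties. The domains of the curves $t\mapsto q_j(t_j+r_jt)$ converge to an interval $U\supset[0,1]$. In the interior of $U$ these curves converge locally in $C^1$ to a non-constant geodesic. Their action, with gain $r_j^4$, tends to zero on every bounded set of times.
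\end{theorem}

\begin{proof}
We pass to subsequences freely, and $C$ denotes constants independent of $j$.

\emph{Step 1: rescaling.} The lengths of the $q_j$ are bounded below by some $\theta^{1/4}>0$. If $T_j$ is the duration of $q_j$, H\"older's inequality gives $T_j^3\int\|v\|^4dt\ge\theta$. Consider
\[
r\longmapsto r^3\max_{0\le t\le T_j-r}\int_t^{t+r}\big(\|a\|^2+\|v\|^4+V_{\psi_j}\big)dt' .
\]
This function is continuous and vanishes at $0$, so it equals $\theta$ at some $r_j\le T_j$. Let $t_j$ attain the maximum. From now on $q_j$ denotes the rescaled curve, $U_j\supset[0,1]$ its domain, and $W_j=r_j^4V_{\psi_j}$ its potential. Then
\begin{equation}\label{eq:norm}
\int_A\big(\|a_j\|^2+\|v_j\|^4+W_j\big)dt\le\theta
\end{equation}
for every unit interval $A\subset U_j$, with equality for $A=[0,1]$. In particular the speeds are uniformly bounded.

For $0<\delta\le\eta$, the time needed to cross $\{m-\delta/2\le h\le m-\delta/4\}$ is therefore bounded below. So \eqref{eq:norm} gives $r_j^4e^{\psi_j(m-\delta/2)}\le C_\delta$, and $r_j^4e^{\psi_j(m-\delta)}\le C_\delta e^{-k_j\delta/2}$. Hence $r_j\to0$, and $W_j\to0$ uniformly on $\{h\le m-\delta\}$.

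\emph{Step 2: passage to the limit.} We may assume that $U_j\to U$, and that $q_j\to q$ locally in $C^1$ and weakly in $H^2$ in the interior of $U$. Write $v,a$ for the velocity and acceleration of $q$. We may also assume that $\|a_j\|^2dt\to\beta$ and $W_j(q_j)\,dt\to\mu$ weakly as Radon measures on $\R$. The functions $\frac12\|v_j\|^2$, extended by constants outside $U_j$, converge locally uniformly to a bounded function $f$.

The potential vanishes for a fixed time next to each end of $U_j$. There $\|D_t^2a_j\|\le C\|a_j\|$, so the $L^2$ bound on $a_j$ gives a uniform bound. By (i) and $r_j\to0$, it follows that $\ip{a_j}{v_j}\to0$ at the ends. The rescaled energies are at most $r_j^4$, so \eqref{eq:virial} yields
\begin{equation}\label{eq:convex}
\ddot f\ge\tfrac32\beta-\mu\quad\text{as distributions on }\R .
\end{equation}
It suffices to prove that $\mu=0$. Indeed, $f$ is then convex and bounded, hence constant, and so $\beta=0$. Thus $q$ is a geodesic, and equality in \eqref{eq:norm} gives $\|v\|^4=\theta$.

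\emph{Step 3: regular points.} By Step 1, $\mu$ is concentrated on the times $t_0$ with $h(q(t_0))=m$, and these are interior to $U$. Apply \eqref{eq:first} to $Y=\phi\grad h$, where $\phi$ is a cutoff near $t_0$. By \eqref{eq:norm}, on a small interval $A$ centered at $t_0$,
\begin{equation}\label{eq:force}
k_j\int_A\|\grad h\|^2\,W_j\,dt\le C .
\end{equation}
So $\mu$ vanishes near $t_0$ unless $p=q(t_0)$ is a critical point of $h$.

Suppose that $p$ is critical. The Morse lemma gives coordinates $z=(x,y)$, centered and orthonormal at $p$, in which
\[
h=m-\tfrac12\ip{Sx}{x}+\tfrac12\ip{S'y}{y},\qquad S,S'\text{ positive definite},\quad\dim x\ge2 .
\]
For small $r$ let $B_r=(t_0-r,t_0+r)$. Let $\zeta$ be a fixed bump function, rescaled to have support in $B_r$ and to equal $1$ on $B_{r/2}$, and put $\phi=\zeta^2$. For a vector $e$ in the $x$-space put $\sigma=\ip{Se}{x}$, so that
\[
\partial_eW_j=-k_j\sigma W_j,\qquad \partial_e^2W_j=\big(k_j^2\sigma^2-k_j\ip{Se}{e}\big)W_j .
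\]
Along the variation $z_j+s\zeta e$, the second derivative of $\frac12\int\|a\|^2dt$ at $s=0$ is bounded independently of $j$, by \eqref{eq:norm}. Dividing the stability inequality by $k_j$, we obtain
\begin{equation}\label{eq:stab}
\liminf_{j\to\infty}\;k_j\int\phi\,\sigma^2W_j\,dt\ \ge\ \ip{Se}{e}\int\phi\,d\mu .
\end{equation}
We will compare this with \eqref{eq:first} for $Y=\phi Z$, where $Z$ is a vector field near $p$:
\begin{equation}\label{eq:Z}
-\int\phi\,dW_j(Z)\,dt=\int\phi\ip{\nabla_{a_j}Z}{a_j}\,dt
+\int\ip{\ddot\phi Z+2\dot\phi\nabla_{v_j}Z+\phi\nabla^2_{v_j,v_j}Z+\phi R(Z,v_j)v_j}{a_j}\,dt .
\end{equation}
The last integral is linear in $a_j$, so it converges to the same expression evaluated on $q$.

\emph{Step 4: critical points met with non-zero speed.} Suppose that $v(t_0)\ne0$. We first bound $a_j$ uniformly near $t_0$. Shrink $A$ so that $|\dot z_j-\dot z(t_0)|\le\frac12|\dot z(t_0)|$ on $A$ for large $j$, and let $\tau_j$ minimize $|z_j|$ on $A$. Then
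\[
|t-\tau_j|\le C|z_j(t)|\le C\|\grad h(q_j(t))\|,
\]
and in particular $\tau_j\to t_0$. Let $\alpha_j$ be the components of $a_j$ in a parallel orthonormal frame. By \eqref{eq:EL} and \eqref{eq:force}, $\int_A|t-\tau_j|\,|\ddot\alpha_j|\,dt\le C$. If $t_1$ is the right end of $A$ and $t\in[\tau_j,t_1]$, then $\alpha_j(t)$ differs from its first-order Taylor polynomial at $t_1$ by
\[
\Big|\int_t^{t_1}(t'-t)\,\ddot\alpha_j(t')\,dt'\Big|\le C .
\]
The $L^2$ bound on $\alpha_j$ now bounds this polynomial. The same argument applies to the left of $\tau_j$, so $\|a_j\|\le C$ on $A$.

Since $\dim x\ge2$, we can choose $e\ne0$ with $\ip{Se}{\dot x(t_0)}=0$. Along $q$ we then have $\sigma=O(r^2)$ and $\dot\sigma=O(r)$ on $B_r$. For $Z=\sigma\partial_e$, the left side of \eqref{eq:Z} is $k_j\int\phi\sigma^2W_j\,dt$, and the upper limit of the right side is $O(r)$. Letting $r\to0$ in \eqref{eq:stab} gives $\mu(\{t_0\})=0$. The times considered in this step are isolated, so together they carry no mass.

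\emph{Step 5: critical points met with zero speed.} We now know that $\mu$ is concentrated on the set $\Sigma$ of times at which $q$ is a critical point of level $m$ and $v=0$. Suppose that $\mu\ne0$. Since $a=0$ almost everywhere on $\{v=0\}$, the measure $\|a\|^2dt$ is singular with respect to $\mu$. By the differentiation theorem for Radon measures \citep[Section 1.6]{eg}, there is $t_0\in\Sigma$ such that, as $r\to0$,
\[
\varepsilon(r):=\int_{B_r}\|a\|^2dt=o(\mu(B_r)),\qquad r=O(\mu(B_r)).
\]
The second estimate implies that $\mu(B_r)\le4\mu(B_{r/2})$ along some sequence $r\to0$. Along that sequence, $\varepsilon(r)=o(\int\phi\,d\mu)$.

On $B_r$ we have $\|v\|\le(r\varepsilon)^{1/2}$, $|z|\le Cr(r\varepsilon)^{1/2}$ and $\int\|a\|\,dt\le(2r\varepsilon)^{1/2}$. Testing \eqref{eq:convex} with $\phi$ therefore gives
\[
\int\phi\,d\beta\le\frac23\int\phi\,d\mu+C\varepsilon .
\]
Take $Z=\sum x_i\partial_{x_i}$ in \eqref{eq:Z}. At $p$, the map $\nabla Z$ is an orthogonal projection, so $\ip{\nabla_{a_j}Z}{a_j}\le\frac98\|a_j\|^2$ near $p$. The limit of the last integral in \eqref{eq:Z} is at most $C\varepsilon$. Hence
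\[
\limsup_{j\to\infty}\;k_j\int\phi\,\ip{Sx}{x}W_j\,dt\le\frac34\int\phi\,d\mu+C\varepsilon .
\]
As $\sigma^2\le\ip{Se}{e}\ip{Sx}{x}$, this contradicts \eqref{eq:stab} for small $r$ in our sequence. Thus $\mu=0$.
\end{proof}

\subsection{Confined workspaces and compact Lie groups}

\begin{corollary}\label{cor:wall}
Suppose that $h$ has compact sublevel sets, and that its critical points in $\Ob$ are nondegenerate of index at least two.
\begin{enumerate}
\item[(i)] If no non-constant geodesic $\R\to Q$ stays in a compact set, then $V_\psi$ is safe for some $\psi$.
\item[(ii)] If $Q$ is compact and $L>0$, then for all large $k$, every stable moderate cubic for $V_k$ of length at most $L$ avoids $\Ob$.
\end{enumerate}
\end{corollary}

\begin{proof}
When Theorem \ref{thm:compact} is applied to moderate cubics, the rescaled end speeds tend to zero. Since the limit has non-zero speed and the action tends to zero on bounded sets, $U$ has no finite end. The limit is thus a geodesic $\R\to Q$ of infinite length in a compact set. This proves (ii).

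For (i), note that the critical values in $[1,\infty)$ form a closed discrete set. Surround them by a locally finite family of disjoint compact intervals, and consider only functions $\psi$ that are affine on each of these. For every integer $i\ge1$ there is $M_i$ such that, if $\psi'\ge M_i$ on $[i-1,i+2]$, no stable moderate cubic has $\max h\in[i,i+1]$. Otherwise Theorem \ref{thm:compact} would give a non-constant geodesic $\R\to\{h\le i+1\}$. These conditions are locally finite, so a single $\psi$ satisfies them all.
\end{proof}

Part (i) applies in $\R^n$ when $\Ob$ consists of any finite number of disjoint balls together with the exterior of a large ball. Part (ii) applies on a compact Lie group such as $\mathrm{SO}(3)$, with any left-invariant metric, to small disjoint point-obstacles. There $h$ may be taken, near each obstacle, to be a decreasing affine function of the squared left-invariant or bi-invariant distance, which gives potentials of the form used in \cite{gc23}. We do not know whether the length bound can be removed on $\mathrm{SO}(3)$.

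\section{Reduction to the space of lines}

From now on $Q=\R^n$, and $V$ has compact support in the open ball $B$ of radius $b$ about the origin. Outside $B$, modified cubics are cubic polynomials. Consider such a polynomial on $[0,\tau]$, with end velocities $v_0,v_1$ and mean velocity $\Delta=(q(\tau)-q(0))/\tau$. It satisfies
\begin{equation}\label{eq:hermite}
a(0)=\frac{6\Delta-4v_0-2v_1}{\tau},\qquad a(\tau)=\frac{2v_0+4v_1-6\Delta}{\tau},\qquad \dot a=\frac{6(v_0+v_1-2\Delta)}{\tau^2}.
\end{equation}
It minimizes $\frac12\int\|a\|^2dt$ for its boundary data, with value
\begin{equation}\label{eq:cost}
\frac2\tau\Big(\|v_0-\Delta\|^2+\ip{v_0-\Delta}{v_1-\Delta}+\|v_1-\Delta\|^2\Big).
\end{equation}

The lines in $\R^n$ form a manifold of dimension $2n-2$, on which the \emph{X-ray transform} $\widehat V(\ell)=\int_\ell V$ is continuous. We call a compact set of lines $\Ln$ a \emph{well} if
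\[
0<\min_{\Ln}\widehat V<\min_{\partial\Ln}\widehat V .
\]

\begin{theorem}\label{thm:xray}
Let $\Ln$ be a well and $X=\min_\Ln\widehat V$. Fix $T$ and boundary data whose end points lie in the unbounded component of $\R^n\setminus\operatorname{supp}V$. For all large $\lambda$ there is an $\Omega$-local minimizer with
\[
J_\lambda=(3+o(1))\,(2X^2\lambda^2/T)^{1/3}
\]
which crosses $B$ within distance $o(1)$ of a line of $\Ln$. The free-time problem also has a local minimizer with such a crossing.
\end{theorem}

\begin{proof}
We treat both problems together, taking $c=0$ when $T$ is fixed. Let
\[
G(s,T,x)=\frac{8s^2}{T}+cT+\frac{\lambda x}{s}.
\]
Let $G_\lambda$ be the minimum of $G(\cdot,\cdot,X)$ over $s>0$ and the allowed $T$, and let $s_\lambda$ be the minimizing speed. For fixed $T$, we have $s_\lambda^3=\lambda XT/16$ and $G_\lambda=3(2X^2\lambda^2/T)^{1/3}$. For free $T$, both $s_\lambda$ and $G_\lambda$ have order $\lambda^{1/2}$. In either case $G_\lambda=O(s_\lambda^2)$.

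Let $\mathcal A_\lambda$ be the set of admissible curves for which there is a time $t$ with
\begin{equation}\label{eq:class}
\|q(t)\|\le b,\qquad\|v(t)\|\ge s_\lambda/2,\qquad q(t)+\R v(t)\in\Ln .
\end{equation}
This set is closed under $C^1$ convergence.

We first construct a competitor. Let $x_0+\R u$ minimize $\widehat V$ in $\Ln$, where $\|u\|=1$ and $x_0\perp u$. In a time $\delta$, move outside $\operatorname{supp}V$ from the initial state to rest at $x_-=x_0-bu$. Then follow $x_-+s_\lambda\tau^{-2}t^2(t-\tau)u$ for $0\le t\le\tau$. This curve stays outside $B$ and returns to $x_-$ with velocity $s_\lambda u$. Cross $B$ at this velocity, and finish symmetrically, taking $\tau=T/2-\delta-b/s_\lambda$. The cost is $4s_\lambda^2/\tau+cT+\lambda X/s_\lambda+O_\delta(1)$. As $\delta$ is arbitrary, the infimum over $\mathcal A_\lambda$ is at most $(1+o(1))G_\lambda$.

Consider any curve in $\mathcal A_\lambda$ of cost at most $2G_\lambda$. Let $t$ satisfy \eqref{eq:class}, and let $s$ and $\ell$ be the speed and the tangent line at $t$. Since $\int\|a\|^2dt\le Cs_\lambda^2$, both $t$ and $T-t$ are bounded away from zero. For the same reason, the velocity changes by $o(s)$ within time $2b/s$ of $t$. The curve therefore follows $\ell$ across $B$ up to an error $o(1)$, and the potential term is at least $\lambda(\widehat V(\ell)-o(1))/s$. Applying \eqref{eq:cost} on $[0,t]$ and $[t,T]$, we find that its cost is at least
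\[
(1-o(1))\,G(s,T,\widehat V(\ell)).
\]

The direct method gives a minimizer $q_\lambda$ in $\mathcal A_\lambda$; when $T$ is free, it is bounded above and away from zero along a minimizing sequence. For $q_\lambda$, the two bounds force $s/s_\lambda\to1$ and $\widehat V(\ell)\to X$. So $s>s_\lambda/2$ and $\ell$ is interior to $\Ln$. Since $\ell$ meets $B$, a small change of $t$ also achieves $\|q_\lambda(t)\|<b$. Thus $\mathcal A_\lambda$ contains a $C^1$ neighborhood of $q_\lambda$, which is a local minimizer.
\end{proof}

We say that $V$ \emph{has traps} if it has a well all of whose lines meet the interior of $\Ob$. The local minimizers of Theorem \ref{thm:xray} then collide for all large $\lambda$, and both conclusions of Proposition \ref{prop:safe} fail for the boundary data of that theorem. The following example shows that the wall in Corollary \ref{cor:wall}(i) cannot be replaced by a clever choice of $h$ near the obstacles.

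\begin{corollary}
Let $\Ob\subset\R^2$ consist of three closed unit discs whose centers form an equilateral triangle with side in $(2,4/\sqrt3)$. Let $h$ be any smooth function with $\Ob=\{h\ge1\}$ and finitely many critical points in $\Ob$, such that $\{h\ge0\}$ lies in three disjoint closed discs with the same centers. Then $V_k$ has traps for all large $k$.
\end{corollary}

\begin{proof}
Let $p_i$ maximize $h$ on the $i$th unit disc. These are interior points, and we number them so that $h(p_1)\ge h(p_2)\ge h(p_3)$. Let $\Ln$ consist of the lines meeting the segment $[p_1,p_2]$. A line of $\Ln$ that missed the interior of $\Ob$ would separate one disc from the other two. This is impossible, because the altitude of the triangle is less than $2$.

Each line of $\partial\Ln$ contains $p_1$ or $p_2$. On the other hand, some line of $\Ln$ passes between the first two larger discs and misses the finitely many maximum points in the third. On this line $\sup h<h(p_2)$. Comparing exponential growth rates in $k$ shows that $\Ln$ is a well for large $k$.
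\end{proof}

\section{The point-obstacle avoidance problem}

Fix a tolerance $\rho>0$, a sensing radius $D>\rho$, and centers $c_1,\dots,c_N\in\R^n$ with
\begin{equation}\label{eq:sep}
\|c_i-c_j\|\ge3D\qquad(i\ne j).
\end{equation}
The obstacle $\Ob$ is the union of the closed balls of radius $\rho$ about the centers, and $K$ is disjoint from the closed balls of radius $D$. We take $B$ to contain $K$ and all these balls. A \emph{radial potential} is a sum
\[
V(q)=\sum_{i=1}^Nf_i(\|q-c_i\|^2),
\]
where each $f_i\ge0$ is smooth and non-increasing, with $f_i(\rho^2)>0$ and $f_i(D^2)=0$. Let $h=(D^2-\|q-c_i\|^2)/(D^2-\rho^2)$ for $\|q-c_i\|\le D$, and extend $h$ smoothly so that it is negative elsewhere. The corresponding $V_k$ are radial, and we call them the \emph{truncated Gaussian potentials}.

Let $\ell(t)=x_0+tu$ be a unit-speed line. Its \emph{clearance} is $d=\min_i\dist(c_i,\ell)$, and the centers attaining the minimum are \emph{active}. For an active center, let $\ell(t_i)$ be the nearest point of the line, and set
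\[
\nu_i=\ell(t_i)-c_i,\qquad\xi_i=(\nu_i,t_i\nu_i)\in u^\perp\times u^\perp\cong\R^{2n-2}.
\]
The vector $\xi_i$ records the force and the torque that the obstacle exerts on the line.

\begin{definition}
A line is \emph{wedged} if $d>0$, at least $2n-1$ centers are active, and $0$ lies in the convex hull of their vectors $\xi_i$. It is \emph{strictly wedged} if $0$ lies in the interior of this hull.
\end{definition}

\begin{theorem}\label{thm:main}
Assume $n\ge2$ and \eqref{eq:sep}.
\begin{enumerate}
\item[(i)] If no line of clearance at most $\rho$ is wedged, then $V_k$ is safe for all large $k$. In particular, this holds whenever $N\le2n-2$.
\item[(ii)] If some line of clearance less than $\rho$ is strictly wedged, then $V_k$ has traps for all large $k$.
\item[(iii)] For given $N,\rho,D$ and almost every choice of centers, the hypothesis of (i) or of (ii) holds.
\item[(iv)] For $N=2n-1$, there is a non-empty open set of data $(c_1,\dots,c_N,\rho,D)$ for which every radial potential has traps.
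\end{enumerate}
\end{theorem}

\subsection{Excursions and visits}

Theorem \ref{thm:compact} does not apply directly, since trajectories need not stay in a compact set. We therefore cut them into pieces. A \emph{long excursion} of a moderate cubic is a component of $\{t:\|q(t)\|>b\}$ on which $\|q\|$ reaches $51b$. There are finitely many of these. The closed intervals that remain after removing them are the \emph{visits}.

\begin{lemma}\label{lem:exc}
Let a long excursion have duration $\tau$ and end velocities $v_0,v_1$, and let $M=\max(\|v_0\|,\|v_1\|)$. Then $E>0$, and on the excursion
\[
M/\tau\le\sqrt E\le3M/\tau,\qquad\|a\|\le7\sqrt E,\qquad\|\dot a\|\le13E/M .
\]
If $\|v_0\|\ge\frac9{10}M$, then $\ip{a}{v}\le-\frac12\|v_0\|\sqrt E$ at its beginning. If $\|v_1\|\ge\frac9{10}M$, then $\ip{a}{v}\ge\frac12\|v_1\|\sqrt E$ at its end.
\end{lemma}

\begin{proof}
The Hermite interpolation formula gives $\|q\|\le b+M\tau/4$. Hence $M\tau\ge200b$ and $\|\Delta\|\le M/100$. By \eqref{eq:hermite},
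\[
E\tau^2=2\big(\|v_0\|^2+\ip{v_0}{v_1}+\|v_1\|^2\big)-12\ip{\Delta}{v_0+v_1}+18\|\Delta\|^2 .
\]
The expression in parentheses lies between $\frac34M^2$ and $3M^2$, so $M^2\le E\tau^2\le9M^2$. The bounds on $a$ and $\dot a$ now follow from \eqref{eq:hermite}. If $\|v_0\|\ge\frac9{10}M$, then \eqref{eq:hermite} also gives $\ip{a(0)}{v_0}\le-\frac32\|v_0\|M/\tau$. The other end is symmetric.
\end{proof}

We next find a visit on which the potential controls the forces transmitted by the adjacent excursions.

\begin{lemma}\label{lem:visit}
Suppose that, for a sequence $k\to\infty$, there are stable moderate cubics for $V_k$ that meet $\Ob$. Then, along a subsequence and after affine changes of time, they have visits $A$ with the following properties. Each $A$ lies between two long excursions. On $A$ the curves converge in $C^1$ to the chord in $B$ of a unit-speed line of clearance at most $\rho$. If $W$ denotes the rescaled potential, including the gain, and $P=\int_AW\,dt$, then
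\begin{equation}\label{eq:dominant}
P\to0,\qquad\sqrt E\le CP,\qquad\int_A\|a\|^2dt\le\big(\tfrac23+o(1)\big)P .
\end{equation}
\end{lemma}

\begin{proof}
Normalize the gain to $1$, so that $E\le1$. By Lemma \ref{lem:exc}, Theorem \ref{thm:compact} applies to any sequence of visits on which $\max h$ converges to a limit $m\ge1$. The limit geodesic is bounded, so $U$ is bounded. Hence the velocity on the whole visit is $s(u+o(1))$, where $\|u\|=1$ and $s\to\infty$, and $P=\int_AV_k\,dt=o(s^3)$. Since the end speeds of the cubic are at most $1$, the visit lies between two long excursions. Integrating \eqref{eq:virial} over its duration $O(1/s)$ gives
\begin{equation}\label{eq:jump}
\frac32\int_A\|a\|^2dt=P+\big[\ip{a}{v}\big]_{\partial A}+o(s\sqrt E).
\end{equation}
It suffices to find such visits with $s\sqrt E\le CP$ for which the right side is at most $(1+o(1))P$. Rescaling with $r=1/s$ then gives \eqref{eq:dominant}.

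Begin with visits that meet $\Ob$. If $s\sqrt E/P\to0$ along a subsequence, we are done, because the boundary term is $O(s\sqrt E)$. Otherwise $P\le Cs\sqrt E$. For every $m'<m$, the visit has length bounded below in $\{h\ge m'\}$. It follows that
\begin{equation}\label{eq:large}
s^2\sqrt E\ge sP/C\ge e^{km'}\quad\text{for every }m'<m\text{ and all large }k .
\end{equation}
Let $s_*\ge(1-o(1))s$ be the greatest speed at an end of any long excursion, and let $A_*$ be the visit adjacent to that end. Reversing time if necessary, assume that $A_*$ begins there. By Lemma \ref{lem:exc}, at that moment
\[
\ip{a}{v}\ge\tfrac12s_*\sqrt E,\qquad\|a\|\le7\sqrt E,\qquad\|\dot a\|\le13E/s_* .
\]
Whenever $A_*$ ends with speed $(1+o(1))s_*$, it is followed by a long excursion with $M\le s_*$, and Lemma \ref{lem:exc} gives
\begin{equation}\label{eq:drop}
\big[\ip{a}{v}\big]_{\partial A_*}\le-(1-o(1))\,s_*\sqrt E .
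\end{equation}

Suppose that $\max h$ on $A_*$ stays below some $m''<m$ along a subsequence. By \eqref{eq:large}, $\|\ddot a\|=\|\grad V_k\|=o(s_*^2\sqrt E)$ on $A_*$. During a time $O(1/s_*)$, the acceleration then changes by $o(\sqrt E)$ and the velocity by $o(s_*)$. A visit stays in the ball of radius $51b$, so $A_*$ ends within such a time, and $\ip{a}{v}$ changes across it by $o(s_*\sqrt E)$. This contradicts \eqref{eq:drop}.

So the lower limit of $\max h$ on $A_*$ is at least $m$, and the first paragraph applies to $A_*$. In particular \eqref{eq:drop} holds. Substituting it into \eqref{eq:jump} for $A_*$ gives both required estimates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i)]
Suppose that $V_k$ is not safe along a sequence $k\to\infty$. Take the visits $A$ and the limit line $\ell(t)=x_0+tu$ of Lemma \ref{lem:visit}. Its clearance satisfies $d\le\rho$, and we will show that it is wedged.

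Below, $i$ ranges over the active centers. Choose small disjoint intervals $A_i$ centered at $t_i$ on which $h(\ell(t))>\frac12$. Near $q(A_i)$, the potential $W$ is a constant multiple of $e^{-\kappa\|q-c_i\|^2/2}$, where $\kappa=2k/(D^2-\rho^2)$. On the rest of $A$, the function $h$ stays a fixed amount below its maximum. There $W$ and its first two derivatives are $O(e^{-\delta k}P)$ for some $\delta>0$. Let $p_i=P^{-1}\int_{A_i}W\,dt$, and let $\mathbb E_i$ denote the mean over $A_i$ with weight $W$. We may assume that $p_i\to w_i$, where $\sum w_i=1$.

By Lemma \ref{lem:exc} and \eqref{eq:dominant}, both $a$ and $\dot a$ are $O(P)$ at the ends of $A$, and the adjacent excursions last at least $1/(CP)$. Consider the fields
\[
Y(t)=\alpha+t\omega,\qquad\alpha,\omega\in u^\perp,\quad\|\alpha\|^2+\|\omega\|^2=1,
\]
and the linear functionals $G_i(Y)=\mathbb E_i\ip{q-c_i}{Y}$. Pair $\ddot a=-\grad W$ with $Y$ and integrate by parts over $A$. The boundary terms are $O(P)$, so
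\begin{equation}\label{eq:balance}
\sum p_iG_i(Y)=O(1/\kappa).
\end{equation}
Next, cut $Y$ off smoothly over the adjacent excursions, where $W$ vanishes. An excursion of duration $\tau$ contributes $O(1/\tau)=O(P)$ to $\int\|\ddot Y\|^2dt$. Since $I(Y,Y)=\int(\|\ddot Y\|^2+\operatorname{Hess}W(Y,Y))\,dt$, stability gives
\begin{equation}\label{eq:second}
\sum p_i\,\mathbb E_i\big[\kappa\ip{q-c_i}{Y}^2-\|Y\|^2\big]\ge-o(1).
\end{equation}
Both estimates are uniform in $(\alpha,\omega)$.

\emph{The clearance is positive.} Suppose that $d=0$, and let $y$ be the component of $q-x_0$ orthogonal to $u$. The active centers lie on $\ell$, so $y^{(4)}=\kappa Wy$ on each $A_i$. Integrate $\ip{y}{y^{(4)}}$ by parts over $A$. The boundary terms are $o(P)$, because $y,\dot y\to0$. By \eqref{eq:dominant},
\[
\kappa\sum p_i\,\mathbb E_i\|y\|^2=\frac1P\int_A\|\ddot y\|^2dt+o(1)\le\frac23+o(1).
\]
This contradicts \eqref{eq:second} with $\omega=0$. Hence $d>0$.

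\emph{The line is in equilibrium.} The weights on $A_i$ concentrate at $t_i$, so $G_i(Y)\to\ip{\nu_i}{\alpha+t_i\omega}$. Thus \eqref{eq:balance} gives
\begin{equation}\label{eq:equil}
\sum w_i\xi_i=0 .
\end{equation}

\emph{At least $2n-1$ centers are active.} Apply \eqref{eq:first} to $\phi\,(q-c_i)$, where $\phi$ is a cutoff supported in $A_i$ and equal to $1$ near $t_i$. Since $a\to0$ in $L^2(A)$, we get $\kappa\int\phi\|q-c_i\|^2W\,dt\to0$. As $d>0$, it follows that $\int_A\|\ddot a\|\,dt\to0$, and therefore $a\to0$ uniformly on $A$.

The second derivative of $\frac12\|q-c_i\|^2$ thus tends to $1$ uniformly on $A_i$. If $\tau_i$ is its minimum point, comparison with Gaussian integrals gives $\kappa\,\mathbb E_i(t-\tau_i)^2\to1$. The derivative of $\ip{q-c_i}{Y}$ tends to $\ip{\nu_i}{\omega}$ uniformly on $A_i$, because $\alpha,\omega\perp u$. So the variance of $\ip{q-c_i}{Y}$ under $\mathbb E_i$ is at most $(\ip{\nu_i}{\omega}^2+o(1))/\kappa$, and \eqref{eq:second} becomes
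\begin{equation}\label{eq:form}
\kappa\sum p_iG_i(Y)^2\ge\mathcal Q(\alpha,\omega)-o(1),\qquad
\mathcal Q(\alpha,\omega)=\sum w_i\big(\|\alpha+t_i\omega\|^2-\ip{\nu_i}{\omega}^2\big).
\end{equation}

We claim that $\mathcal Q$ is positive definite. Let $\bar t=\sum w_it_i$ and $\Theta=\sum w_i(t_i-\bar t)^2$. By \eqref{eq:equil}, $\sum w_i\nu_i=0$. All the $\nu_i$ have norm $d$, so $w_i\le\frac12$ for every $i$. Computing the variance of the centers in two ways and using \eqref{eq:sep},
\[
\Theta+d^2=\frac12\sum_{i,j}w_iw_j\|c_i-c_j\|^2\ge\frac{9D^2}{2}\Big(1-\sum w_i^2\Big)\ge\frac{9D^2}{4}.
\]
Thus $\Theta>d^2$, and the claim follows from $\mathcal Q\ge\|\alpha+\bar t\omega\|^2+(\Theta-d^2)\|\omega\|^2$.

Suppose now that at most $2n-2$ centers are active, and fix $i_0$ with $w_{i_0}>0$. The equations $G_i(Y)=0$ for $i\ne i_0$ impose at most $2n-3$ linear conditions on $(\alpha,\omega)\in\R^{2n-2}$. For each $k$ they have a solution of norm one. For this solution, \eqref{eq:balance} gives $G_{i_0}(Y)=O(1/\kappa)$. The left side of \eqref{eq:form} then tends to zero, a contradiction. Together with \eqref{eq:equil}, this shows that $\ell$ is wedged.
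\end{proof}

\begin{proof}[Proof of (ii)]
Let $\ell$ be strictly wedged, with clearance $d<\rho$. The nearby lines are $t\mapsto\ell(t)+\alpha+t\omega$, with $\alpha,\omega\in u^\perp$. Their distance from an active center is
\begin{equation}\label{eq:dist}
d+d^{-1}\ip{\xi_i}{(\alpha,\omega)}+O(\|\alpha\|^2+\|\omega\|^2).
\end{equation}
So the clearance has a strict local maximum at $\ell$. Choose a compact neighborhood $\Ln$ of $\ell$ and $\delta\in(0,d)$ such that the clearance is at most $d$ on $\Ln$ and less than $d-\delta$ on $\partial\Ln$. Every line of $\Ln$ meets the interior of $\Ob$. Moreover, $\widehat V_k(\ell)/\min_{\partial\Ln}\widehat V_k$ tends to zero exponentially in $k$. Hence $\Ln$ is a well for large $k$.
\end{proof}

\begin{proof}[Proof of (iii)]
We must show that the arrangements with a wedged line that is not strictly wedged, or has clearance exactly $\rho$, form a null set. Fix a set of $l\ge2n-1$ indices. The tuples consisting of a line, a number $d>0$, and $l$ centers at distance $d$ from the line form a manifold of dimension $2n-1+l(n-1)\le ln$. It projects smoothly to the space $\R^{ln}$ of those centers. The image is null if $l>2n-1$, and the image of the hypersurface $d=\rho$ is null in any case.

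If $l=2n-1$ and the line is wedged but not strictly wedged, then some $2n-2$ of the $\xi_i$ are linearly dependent. For a fixed line and fixed $d$, their determinant is an analytic function of the $(t_i,\nu_i)$. It does not vanish identically on any component. For $n=2$ it equals $\pm d^2(t_i-t_j)$. For $n\ge3$ the domain is connected, and the determinant is non-zero if each vector of an orthogonal basis of $u^\perp$ is used twice, at different times. The exceptional tuples thus form a null set, and so does their image.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $e_1,\dots,e_{n-1},u$ be an orthonormal basis and let $\ell(t)=tu$. Take the $2n-1$ centers
\[
-e_l\pm10\,l\,u\quad(1\le l\le n-1),\qquad\frac{e_1+\dots+e_{n-1}}{\sqrt{n-1}} .
\]
All are at distance $1$ from $\ell$, and their mutual distances are at least $10$. The first $2n-2$ vectors $\xi_i=(e_l,\pm10\,l\,e_l)$ form a basis, and the last is a negative multiple of their sum. So $\ell$ is strictly wedged, and any $2n-2$ of the $\xi_i$ are independent. Choose $\Ln$ and $\delta$ as in the proof of (ii), with $d=1$.

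By \eqref{eq:dist} and the inverse function theorem, for small $\epsilon\in(0,1)$ and each $i$ there is a line $\ell_i\in\Ln$ with
\[
\dist(c_j,\ell_i)=1+\epsilon\quad(j\ne i),\qquad\dist(c_i,\ell_i)>1-\delta .
\]
Take $1<\rho<D<1+\epsilon$. Then the clearance is less than $\rho$ on $\Ln$ and less than $1-\delta$ on $\partial\Ln$. Each $\ell_i$ is farther than $1-\delta$ from $c_i$ and farther than $D$ from the other centers. These properties and \eqref{eq:sep} persist under small changes of the data.

Let $V$ be any radial potential for such data. Its X-ray transform at a line $\ell'$ is $\sum_iF_i(\dist(c_i,\ell'))$, where $F_i(x)=\int_\R f_i(x^2+t^2)\,dt$. Each $F_i$ is non-increasing on $[0,\infty)$ and positive on $[0,\rho]$. It is strictly decreasing where it is positive. Indeed, $F_i(x)=F_i(x')$ with $x<x'$ would make $f_i$ periodic, and hence zero, on $[x^2,\infty)$. Choose $i$ for which $F_i(1-\delta)$ is least. Then
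\[
\widehat V(\ell_i)=F_i(\dist(c_i,\ell_i))<F_i(1-\delta)\le\min_{\partial\Ln}\widehat V .
\]
Every line of $\Ln$ meets the interior of $\Ob$, so $\widehat V>0$ on $\Ln$. Therefore $\Ln$ is a well, and $V$ has traps.
\end{proof}

\begin{thebibliography}{13}

\bibitem[Bloch et~al.(2021)]{bloch}
Bloch, A., Camarinha, M., and Colombo, L.J. (2021). Variational point-obstacle avoidance on Riemannian manifolds. \emph{Mathematics of Control, Signals, and Systems}, 33, 109--121.

\bibitem[Camarinha et~al.(2001)]{camarinha}
Camarinha, M., Silva Leite, F., and Crouch, P. (2001). On the geometry of Riemannian cubic polynomials. \emph{Differential Geometry and its Applications}, 15, 107--135.

\bibitem[Cheong et~al.(2012)]{cgh}
Cheong, O., Goaoc, X., and Holmsen, A. (2012). Lower bounds to Helly numbers of line transversals to disjoint congruent balls. \emph{Israel Journal of Mathematics}, 190, 213--228.

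\bibitem[Evans and Gariepy(1992)]{eg}
Evans, L.C. and Gariepy, R.F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Goodman(2022)]{g22}
Goodman, J.R. (2022). Local minimizers for variational obstacle avoidance on Riemannian manifolds. \emph{Journal of Geometric Mechanics}, 15(1), 59--72.

\bibitem[Goodman(2026)]{g26}
Goodman, J.R. (2026). Geodesic confinement and variational limits of Riemannian penalty metrics. arXiv:2612.11372.

\bibitem[Goodman and Colombo(2021)]{gc21}
Goodman, J.R. and Colombo, L.J. (2021). Variational obstacle avoidance with applications to interpolation problems in hybrid systems. \emph{IFAC-PapersOnLine}, 54(19), 82--87.

\bibitem[Goodman and Colombo(2022)]{gc22}
Goodman, J.R. and Colombo, L.J. (2022). Collision avoidance of multiagent systems on Riemannian manifolds. \emph{SIAM Journal on Control and Optimization}, 60(1), 168--188.

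\bibitem[Goodman and Colombo(2023)]{gc23}
Goodman, J.R. and Colombo, L.J. (2023). Reduction of sufficient conditions in variational obstacle avoidance problems. arXiv preprint, October 2023.

\bibitem[Koditschek and Rimon(1990)]{kr}
Koditschek, D.E. and Rimon, E. (1990). Robot navigation functions on manifolds with boundary. \emph{Advances in Applied Mathematics}, 11(4), 412--442.

\bibitem[Noakes et~al.(1989)]{noakes}
Noakes, L., Heinzinger, G., and Paden, B. (1989). Cubic splines on curved spaces. \emph{IMA Journal of Mathematical Control and Information}, 6(4), 465--473.

\bibitem[Ratliff et~al.(2009)]{chomp}
Ratliff, N., Zucker, M., Bagnell, J.A., and Srinivasa, S. (2009). CHOMP: Gradient optimization techniques for efficient motion planning. \emph{IEEE International Conference on Robotics and Automation}, 489--494.

\bibitem[Tanaka(1993)]{tanaka}
Tanaka, K. (1993). Non-collision solutions for a second order singular Hamiltonian system with weak force. \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 10(2), 215--238.

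\end{thebibliography}
\end{document}
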